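# The Structured Chow Rule and the Lovász Logistic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász hinge is consistent for a structured abstain problem with one fixed cost of abstention, and its optimal scores can always be taken in $\{-1,0,1\}$. We ask what is learned when the hinge is replaced by the logistic loss. The answer is a vector of $k$ confidences, generally different from the label marginals, that obeys a structured form of Chow's rule: thresholding it gives a Bayes-optimal report for every abstention cost $\alpha\le 1/2$ at once. Such a vector exists for every increasing submodular loss and every label distribution. All differentiable, strictly convex margin losses estimate this same vector, and their agreement characterizes the Lovász extension. The bound $1/2$ is sharp, since the optimal report can change exponentially often just above it. We also determine the costs at which a given margin loss has a calibrated link.

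## 1 Introduction

In binary classification, the hinge loss estimates a decision and the logistic loss estimates a confidence. A confidence lets the user choose the cost of abstaining after training: by the rule of Chow (1970), one should abstain exactly when the probability of error exceeds that cost. Thus one convex surrogate serves every cost (Yuan and Wegkamp, 2010).

For $k$ binary predictions judged jointly by a submodular function, only the hinge side of this picture is understood. Finocchiaro, Frongillo, and Nueve (2022) show that the Lovász hinge of Yu and Blaschko (2020) is consistent for a *structured abstain problem*, and later extend this result to label-dependent losses such as Jaccard (2025). In both papers the abstention cost is fixed at $1/2$. What does the same construction estimate if we put the logistic loss in place of the hinge? It is not evident that a confidence for each prediction even exists. The joint loss couples the predictions, so as the cost varies, the best report could reverse its signs or abandon predictions it had already made.

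We show that this never needs to happen up to cost $1/2$. A single vector in $[-1,1]^k$, which we call a *Chow vector*, yields an optimal report for each such cost by thresholding (§3). Immediately above $1/2$, the number of reports needed can jump from $k+1$ to $\Omega(2^k)$. The Lovász logistic loss elicits the log-odds of the Chow vector, and these respond to evidence no faster than true log-odds do (§4). Finally, we characterize the margin losses and costs that admit a calibrated link (§5). In particular, one $k$-dimensional convex surrogate is calibrated for all rational costs in $(0,1/2]$.

Our method has several precedents. When only two opposite labels can occur, our existence theorem is essentially the finite case of the theorem of Huber and Strassen (1973) on least favorable pairs. The idea of solving a family of submodular problems through the level sets of one quadratic problem goes back to their work and to Fujishige (1980); see also Chambolle and Darbon (2009) and Bach (2013). Bach (2025) uses this idea to predict sets with a submodular measure of size. In our problem the signs must be chosen too, and all $2^k$ labels can occur, which is why a cutoff at $1/2$ appears. Among abstention surrogates, Bartlett and Wegkamp (2008) and Ramaswamy et al. (2018) treat costs up to $1/2$ for a single binary or multiclass prediction, with a separate surrogate for each cost.

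## 2 Background

### 2.1 Notation

Labels lie in $\mathcal Y=\{-1,1\}^k$ and reports in $\mathcal V=\{-1,0,1\}^k$, where $0$ means abstain. We write $\odot$ for the entrywise product, $\{u\le\lambda\}$ for $\{i\in[k]:u_i\le\lambda\}$, and $b(S)$ for $\sum_{i\in S}b_i$. Scalar functions act on vectors entrywise. For $t\ge0$, the *threshold map* $\theta_t:\mathbb R^k\to\mathcal V$ sets $\theta_t(u)_i=\operatorname{sign}(u_i)$ if $|u_i|>t$, and $\theta_t(u)_i=0$ otherwise.

### 2.2 Submodular functions and Lovász margin losses

Let $\mathcal F_k$ be the class of increasing submodular functions $f:2^{[k]}\to\mathbb R$ with $f(\varnothing)=0$. The base polytope and Lovász extension of $f\in\mathcal F_k$ are
$$B(f)=\{b: b(S)\le f(S)\ \forall S,\ b([k])=f([k])\},\qquad F(x)=\max_{b\in B(f)}\langle b,x\rangle .$$
Bases have nonnegative entries, and positive entries if $f$ is strictly increasing.

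Say that a base $b$ *follows* $m\in\mathbb R^k$ if $b(S)=f(S)$ for every set $S=\{m\le\lambda\}$. These sets include those of the form $\{m<\lambda\}$. By the greedy theorem, a base attains the maximum defining $F(x)$ if and only if it follows $-x$ (Bach, 2013, Chs. 3 and 4). Hence every $m$ is followed by some base $b$, and then
$$F(\phi(m))=\langle b,\phi(m)\rangle\quad\text{for every nonincreasing }\phi. \tag{1}$$

We allow a different $f_y\in\mathcal F_k$ for each label, with extension $F_y$, and write $f\in\mathcal F_k$ when they coincide. Put $f_{\max}=\max_yf_y([k])$. The structured abstain loss with cost $\alpha\in[0,1]$ is
$$\ell_\alpha(v,y)=(1-\alpha)\,f_y(\{v\odot y<0\})+\alpha\,f_y(\{v\odot y\le0\}).$$
It charges in full for mistakes, and for a fraction $\alpha$ of the further loss that the abstentions would cause if they were mistakes. The target of Finocchiaro et al. (2022) is $2\ell_{1/2}$. On reports in $\mathcal Y$, every $\ell_\alpha$ equals the structured classification loss $\ell^f(r,y)=f_y(\{r\odot y<0\})$.

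A *margin loss* is a convex nonincreasing $\phi:\mathbb R\to\mathbb R_+$ whose right derivative at $0$ is negative. It is *regular* if it is also differentiable and strictly convex. The associated *Lovász margin loss* is the convex surrogate
$$L^\phi(u,y)=F_y\big(\phi(u\odot y)\big).$$
The choice $\phi(t)=(1-t)_+$ gives the Lovász hinge, and $\phi(t)=\log(1+e^{-t})$ gives the *Lovász logistic loss*.

### 2.3 Running examples

If $f$ is modular, $\ell_\alpha$ is a weighted sum of $k$ binary abstain losses. At the other extreme, let $f_{0\text{-}1}(S)=1$ for all $S\ne\varnothing$. Reports that abstain only in part are then dominated by $0$, and $\ell_\alpha$ becomes classification over $2^k$ classes with abstention cost $\alpha$.

### 2.4 Property elicitation and calibration

For a distribution $p$ on $\mathcal Y$, write $\ell_\alpha(v;p)$ and $L^\phi(u;p)$ for expected losses. The regrets $R_\alpha(v,p)$ and $R_\phi(u,p)$ are the amounts by which these exceed their infima.

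With a link $\psi:\mathbb R^k\to\mathcal V$, the surrogate *indirectly elicits* $\ell_\alpha$ if $R_\phi(u,p)=0$ implies $R_\alpha(\psi(u),p)=0$. It is *calibrated* for $\ell_\alpha$ if, for every $p$,
$$\inf\{R_\phi(u,p): R_\alpha(\psi(u),p)>0\}>0 .$$

## 3 The structured abstain problem obeys Chow's rule

**Definition 1.** A vector $c\in[-1,1]^k$ is a *Chow vector* for $p$ if $\theta_{1-2\alpha}(c)$ minimizes $\ell_\alpha(\cdot\,;p)$ for every $\alpha\in[0,1/2]$.

For modular $f$, the mean label is a Chow vector. For $f_{0\text{-}1}$, we may take $c=(2p_{y^*}-1)_+\,y^*$, where $y^*$ is a mode of $p$. In the latter case, suppose $k=2$ and each coordinate is positive with probability $0.8$. Then $c=(0.6,0.6)$ if the coordinates are identical, but $c=(0.28,0.28)$ if they are independent. So the marginals do not determine the confidences.

See §A for the proofs omitted from this section and the next.

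### 3.1 Chow vectors exist

We compare the structured problem with $k$ separate binary problems. An *attribution* is a choice of $b^y\in B(f_y)$ for each label $y$; it divides the loss among the coordinates. It defines $k$ weighted coins:
$$W_i^{\sigma}=\sum_{y:\,y_i=\sigma}p_y\,b_i^y\quad(\sigma=\pm1),\qquad W_i=W_i^++W_i^-.$$
Since $f_y(S)\ge b^y(S)$, every report satisfies
$$\ell_\alpha(v;p)\ \ge\ \sum_{i:\,v_i\ne0}W_i^{-v_i}+\alpha\sum_{i:\,v_i=0}W_i. \tag{2}$$
We say that the attribution *certifies* $c\in[-1,1]^k$ if each $b^y$ follows $c\odot y$, and $W_i^\pm=W_i(1\pm c_i)/2$ for each $i$. Thus $c$ records the biases of the coins, while the coins are weighted according to the order of the margins $c\odot y$.

**Theorem 2.** *For every $(f_y)$ and every $p$, some $c\in[-1,1]^k$ has a certifying attribution. Any such $c$ is a Chow vector, and*
$$\min_{v\in\mathcal V}\ell_\alpha(v;p)=\sum_{i=1}^kW_i\min\Big\{\frac{1-|c_i|}2,\ \alpha\Big\}\qquad\text{for all }\alpha\in[0,1/2].$$

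*Proof.* Consider the convex function
$$Q(u)=\sum_yp_yF_y\big((u-y)^2\big)=\max_{(b^y)}\ \sum_i\big[W_i^+(u_i-1)^2+W_i^-(u_i+1)^2\big].$$
Clipping $u$ to $[-1,1]^k$ cannot increase $Q$, so $Q$ has a global minimizer $c$ in this cube. The attributions attaining the maximum at $c$ form a convex set, and the gradient of the quadratic is linear in the attribution. By the subdifferential formula for a maximum, one of them therefore has gradient zero at $c$. This gives $W_i^+-W_i^-=c_iW_i$.

Moreover, $(c_i-y_i)^2=(1-c_iy_i)^2$ is strictly decreasing in the margin $c_iy_i\in[-1,1]$. Hence $b^y$ follows $c\odot y$ whenever $p_y>0$. For the other labels, replace $b^y$ by any base that follows $c\odot y$. The result certifies $c$.

Now let $c$ be any certified vector, and put $\tau=1-2\alpha\ge0$ and $v=\theta_\tau(c)$. Then
$$\{v\odot y<0\}=\{c\odot y<-\tau\},\qquad\{v\odot y\le0\}=\{c\odot y\le\tau\}.$$
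The base $b^y$ agrees with $f_y$ on both sets, so (2) is an equality at $v$. On the right side of (2), the three choices for coordinate $i$ cost $W_i(1-|c_i|)/2$, $W_i(1+|c_i|)/2$ and $\alpha W_i$. The report $v$ takes a cheapest choice in every coordinate. It therefore minimizes the lower bound and attains it. ∎

As the cost rises from $0$ to $1/2$, these optimal reports add predictions in order of confidence and never change an earlier one. At most $k+1$ reports are needed. The certifying attribution is also least favorable: at every such cost, it maximizes the Bayes risk of the $k$ coins over all attributions.

The nonzero signs of $c$ remain correct even if abstention is forbidden. The next statement is a quantitative form of persistency (Nemhauser and Trotter, 1975; Kolmogorov, 2012).

**Proposition 3.** *Let $c$ be certified, let $r\in\mathcal Y$, and obtain $r'$ from $r$ by flipping the coordinates in $D=\{r\odot c<0\}$. Then $\ell^f(r;p)-\ell^f(r';p)\ge\sum_{i\in D}W_i|c_i|$.*

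### 3.2 The rule fails just above one half

In both running examples, the optimal reports can be chosen to remain nested above cost $1/2$. In general they cannot.

**Proposition 4.** *For every $k\ge3$ and $\epsilon\in(0,1/4)$, there are $f\in\mathcal F_k$ and $p$ of full support such that at least $\lfloor\epsilon^22^{k-6}\rfloor$ different reports are each uniquely optimal at some cost in $(1/2,\,1/2+\epsilon]$.*

The cost built into the Lovász hinge is thus the largest one up to which a structured Chow rule always holds.

## 4 Lovász margin losses elicit the Chow vector

### 4.1 A decomposition of the regret

Let $\phi$ be a margin loss, and let $g\ge0$ be the negative of its right derivative. For $t\ge0$, define
$$\omega(t)=g(t)+g(-t),\qquad a(t)=g(t)/\omega(t).$$
Since $g$ is nonincreasing and integrable at $+\infty$, the function $a$ is nonincreasing, at most $1/2$, and tends to $0$. We view $a(t)$ as the abstention cost that $\phi$ assigns to the threshold $t$.

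For $x\in[0,1]$, let $T(x)$ be the length of the interval $\{t>0:1-2a(t)<x\}$, and set $T(-x)=-T(x)$. This function is finite on $(-1,1)$.

The following is a structured counterpart of the mixture representation of binary scoring rules (Schervish, 1989).

**Theorem 5.** *For every margin loss $\phi$ and all $u$ and $p$,*
$$R_\phi(u,p)=\int_0^\infty R_{a(t)}\big(\theta_t(u),p\big)\,\omega(t)\,dt. \tag{3}$$
*If $c\in(-1,1)^k$ is a Chow vector for $p$, then $T(c)$ minimizes $L^\phi(\cdot\,;p)$.*

*Proof.* We have $\phi(m)=\phi(\infty)+\int_m^\infty g$. Applying (1) with a base that follows $u\odot y$ gives
$$L^\phi(u,y)=\phi(\infty)f_y([k])+\int_{-\infty}^\infty f_y(\{u\odot y\le\lambda\})\,g(\lambda)\,d\lambda .$$
For all but finitely many $t>0$, the sets at levels $\lambda=-t$ and $\lambda=t$ are $\{\theta_t(u)\odot y<0\}$ and $\{\theta_t(u)\odot y\le0\}$. Pairing these two levels, we obtain
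$$L^\phi(u,y)=\phi(\infty)f_y([k])+\int_0^\infty\ell_{a(t)}(\theta_t(u),y)\,\omega(t)\,dt .$$
Hence $L^\phi(u;p)$ equals the right side of (3) plus a finite constant that does not depend on $u$. It remains to show that this right side has infimum zero.

Take a Chow vector $c$, which exists by Theorem 2, and let $u$ be $T(c)$ clipped to $[-n,n]^k$. For almost every $t<n$, we have $|u_i|>t$ exactly when $|c_i|>1-2a(t)$. So $\theta_t(u)=\theta_{1-2a(t)}(c)$, and the integrand vanishes. For $t\ge n$, the report is $0$ and the integrand is at most $f_{\max}\,g(t)$. Letting $n\to\infty$ proves both claims. ∎

For the hinge, $T=\operatorname{sign}$, so the minimizer $T(c)$ keeps only the signs of the Chow vector. For regular $\phi$, the map $T$ is instead the inverse of the odd increasing bijection
$$s_\phi:\mathbb R\to(-1,1),\qquad s_\phi(t)=\frac{g(-t)-g(t)}{g(-t)+g(t)} .$$
This is the usual map from a binary score to a mean label. It is $\tanh(t/2)$ for the logistic loss and $\tanh t$ for the exponential loss.

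Call the problem *nondegenerate* if $p$ has full support and $f_y(\{i\})>0$ for all $y$ and $i$.

**Corollary 6.** *If $\phi$ is regular, then $u$ minimizes $L^\phi(\cdot\,;p)$ if and only if $s_\phi(u)$ is a Chow vector for $p$. A nondegenerate problem has exactly one Chow vector, and it lies in $(-1,1)^k$.*

For example, take $f_{0\text{-}1}$ and $p$ of full support. The convex loss $\log(1+\exp(-\min_iu_iy_i))$ uses only $k$ scores for $2^k$ classes. Yet it recovers both the mode and its probability whenever that probability exceeds $1/2$.

### 4.2 Stability under new evidence

For a nondegenerate problem, let $u(p)$ be the minimizer of the Lovász logistic loss, so that $u(p)_i=\log\frac{1+c_i}{1-c_i}$. By Bayes' rule, an observation whose likelihood varies across labels by a factor of at most $e^h$ moves true log-odds by at most $h$. The scores $u(p)$ obey the same bound, whatever $k$ and $(f_y)$ are.

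**Proposition 7.** *If the problems given by $p$ and $p'$ are nondegenerate, then*
$$\|u(p)-u(p')\|_\infty\ \le\ \max_y\log\frac{p_y}{p'_y}-\min_y\log\frac{p_y}{p'_y}.$$

### 4.3 Agreement characterizes the Lovász extension

One could combine the $k$ margin losses with another convex function $G$, such as a Euclidean norm. To test $G$, consider the two labels $\pm(1,\dots,1)$. Use $G$ plus a weighted sum for the first, and a weighted sum for the second. Given positive weight vectors $w$ and $w'$, the expected loss is proportional to
$$J_\phi(u)=G(\phi(u))+\langle w,\phi(u)\rangle+\langle w',\phi(-u)\rangle .$$

**Proposition 8.** *Let $G:\mathbb R^k_+\to\mathbb R$ be continuous, convex and nondecreasing, with $G(0)=0$. For regular $\phi$, let $u_\phi$ be the unique minimizer of $J_\phi$. Then $s_\phi(u_\phi)$ is independent of $\phi$ for all $w,w'$ if and only if $G$ is the Lovász extension of some $f\in\mathcal F_k$.*

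With any other such $G$, the estimated confidences depend on which margin loss was used for training.

## 5 Constructing calibrated links for $\ell_\alpha$

By Corollary 6, a regular Lovász margin loss indirectly elicits every $\ell_\alpha$ with $\alpha\in(0,1/2]$, through a threshold link. For modular $f$ this link is also calibrated. With a joint loss, calibration turns out to require linear pieces in $\phi$.

### 5.1 Which costs can be calibrated

Fix $\alpha\in(0,1/2]$, and let $I_\alpha=\{t>0:a(t)=\alpha\}$. This set has positive length exactly when $\phi$ is affine on some interval $I\subset(0,\infty)$ and on $-I$, with slopes in the ratio $\alpha:(1-\alpha)$. Put $\mu_\alpha=\int_{I_\alpha}\omega$.

**Theorem 9.** *Let $\phi$ be a margin loss.*

1. *If $\mu_\alpha>0$, there is a link $\psi$, not depending on $(f_y)$, such that $R_\alpha(\psi(u),p)\le\frac{k+1}{\mu_\alpha}R_\phi(u,p)$ for all $u$ and $p$.*
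2. *If $\mu_\alpha=0$, and $f\in\mathcal F_k$ is strictly increasing and not modular, then no link makes $L^\phi$ calibrated for $\ell_\alpha$.*

*Proof.* For the first claim we threshold inside a gap, as do Finocchiaro et al. (2022). The points $|u_i|$ cut the interior of $I_\alpha$ into at most $k+1$ open intervals. On one of them, $\omega$ has integral at least $\mu_\alpha/(k+1)$. The report $\theta_t(u)$ is constant on that interval, and we take it as $\psi(u)$. The bound follows from (3).

For the second claim, choose $S$ with $\gamma:=f(S)+f([k]\setminus S)-f([k])>0$. Such a set exists, since otherwise $f(S)=f([k])-f([k]\setminus S)$ would also be supermodular. Let $\tau=1-2\alpha$. For small $\epsilon>0$, let $c^\epsilon$ equal $\tau+\epsilon$ on $S$ and $\tau-\epsilon$ elsewhere. The report $v=\theta_\tau(c^\epsilon)$ does not depend on $\epsilon$. It equals $1$ on $S$, and off $S$ it equals $0$ if $\tau>0$ and $-1$ if $\tau=0$.

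We first realize $c^\epsilon$ as a Chow vector. Choose bases $b^y$ following $c^\epsilon\odot y$. Their entries are positive, so the vector $b^y\odot(y-c^\epsilon)$ has sign pattern $y$. One of these vectors lies in each open orthant, so no linear functional is positive on all of them. Hence some convex combination of them is zero. Taking its coefficients as $p^\epsilon$, the attribution certifies $c^\epsilon$.

Every $W_i$ is positive and $|c_i^\epsilon|\ne\tau$, so $v$ is the only minimizer of the right side of (2). It is therefore uniquely optimal for $p^\epsilon$. By Theorem 5, a calibrated link must send $T(c^\epsilon)$ to $v$.

Now let $p$ put mass $1-\alpha$ on $\mathbf 1=(1,\dots,1)$ and mass $\alpha$ on $-\mathbf 1$. Using the same base for both labels certifies $\tau\mathbf 1$, so $T(\tau)\mathbf 1$ minimizes $L^\phi(\cdot\,;p)$. Direct calculation gives
$$\ell_\alpha(v;p)-\ell_\alpha(0;p)=\begin{cases}\alpha(1-\alpha)\gamma&\text{if }\tau>0,\\ \gamma/2&\text{if }\tau=0,\end{cases}$$
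so $v$ is not optimal for $p$. Since $I_\alpha$ has length zero, $T$ is continuous at $\tau$. Hence $R_\phi(T(c^\epsilon),p)\to0$ along points that link to $v$, which violates calibration. ∎

For these $f$, the Lovász logistic loss indirectly elicits a continuum of targets and is calibrated for none of them. Khurana et al. (2025) first separated the two notions, using examples built for that purpose. For a single binary prediction, a linear piece at the origin improves the rate of the regret bound (Mohri and Zhong, 2026). Here it decides whether any calibrated link exists at cost $1/2$.

**Corollary 10.** *For any sequence $\alpha_1,\alpha_2,\dots\in(0,1/2]$, there is one margin loss $\phi$ such that $L^\phi$ is calibrated for every $\ell_{\alpha_n}$ and every $(f_y)$, with linear regret constant $2^n(k+1)$. If $f\in\mathcal F_k$ is strictly increasing and not modular, no Lovász margin loss is calibrated for uncountably many costs in $(0,1/2]$.*

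*Proof.* Let $a$ be the nonincreasing quantile function of $\sum_n2^{-n}\delta_{\alpha_n}$ on $(0,1)$, and let $a=0$ on $[1,\infty)$. For $t>0$, set $g(t)=a(t)$ and $g(-t)=1-a(t)$. Then $g$ is nonincreasing, and $\phi(t)=\int_t^\infty g$ is a margin loss with $\mu_{\alpha_n}\ge2^{-n}$. The second claim holds because the sets $I_\alpha$ are disjoint. ∎

We do not know whether a convex surrogate of another form, with dimension polynomial in $k$, can be calibrated for all of these costs at once.

### 5.2 Tuning the threshold

The obstruction in Theorem 9 concerns a link fixed in advance. It disappears if one scalar threshold, shared by all inputs and coordinates, may be chosen after training. For a predictor $h$ and a data distribution, write $R_\phi(h)$ and $R_\alpha(\theta_t\circ h)$ for the conditional regrets averaged over the input.

**Corollary 11.** *For the logistic loss $\phi$, every measurable $h$, and every $\alpha\in[0,1/2]$,*
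$$\inf_{t\ge0}R_\alpha(\theta_t\circ h)\le\sqrt{f_{\max}\,R_\phi(h)} .$$

*Proof.* Here $\omega=1$, and $a$ has inverse $t(\beta)=\log\frac{1-\beta}\beta$. Averaging (3) and changing variables gives
$$R_\phi(h)=\int_0^{1/2}\frac{R_\beta(\theta_{t(\beta)}\circ h)}{\beta(1-\beta)}\,d\beta\ \ge\ 4\int_0^{1/2}R_\beta(\theta_{t(\beta)}\circ h)\,d\beta .$$
The slope of $\ell_\beta$ in $\beta$ lies in $[0,f_{\max}]$, so $R_\alpha\le R_\beta+|\alpha-\beta|f_{\max}$. Average over $\beta$ in a subinterval of $[0,1/2]$ that contains $\alpha$ and has length $w$. This bounds the infimum by $R_\phi(h)/(4w)+wf_{\max}$ for every $w\in(0,1/2]$. Optimizing over $w$ proves the claim when $R_\phi(h)\le f_{\max}$. Otherwise it follows from $R_\alpha\le f_{\max}$. ∎

## A Omitted Proofs

### A.1 Omitted proofs from §3

**Proof of Proposition 3.** Fix $y$, and put $M=\{c\odot y<0\}$ and $N=\{c\odot y\le0\}$. Split $D$ into $D^-=D\cap M$ and $D^+=D\setminus N$. Let $E$ be the set of mistakes of $r$ outside $D$, so that $M\setminus D^-\subseteq E\subseteq N$. The mistakes of $r$ are $E\cup D^+$, and those of $r'$ are $E\cup D^-$.

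The base $b^y$ agrees with $f_y$ on $M$ and $N$, so submodularity gives
$$f_y(E\cup D^+)-f_y(E)\ge f_y(N\cup D^+)-f_y(N)\ge b^y(D^+),$$
$$f_y(E\cup D^-)-f_y(E)\le f_y(M)-f_y(M\setminus D^-)\le b^y(D^-).$$
Subtract and take expectations. The expectation of $b^y(D^+)-b^y(D^-)$ is $\sum_{i\in D}W_i|c_i|$. ∎

**Proof of Proposition 4.** Put $m=k-2$, $D=\{k-1,k\}$ and $H=3/\epsilon$. Let $o_U(S)$ be $1$ if $S$ meets $U$ and $0$ otherwise. Define $f\in\mathcal F_k$ by
$$f(S)=H\,|S\cap[m]|+o_{[m]}(S)+\sum_{j=1}^mo_{D\cup\{j\}}(S).$$
Throughout, $\alpha$ ranges over $[\frac12+\frac\epsilon2,\frac12+\epsilon]$.

First let $p$ be uniform. If a report predicts on exactly $q$ coordinates of $U$, the term $o_U$ contributes $1-(1-\alpha)2^{-q}$ when $q<|U|$, and $1-2^{-q}$ when $q=|U|$. All these values lie in $[1/2,1]$.

Replacing an abstention in $[m]$ by a prediction saves $H(\alpha-\frac12)\ge\frac32$ in the modular term. It raises two other terms by at most $\frac12$ each. So optimal reports predict on all of $[m]$. Each term $o_{D\cup\{j\}}$ then costs $\frac{1+\alpha}2$, $\frac{3+\alpha}4$ or $\frac78$, according as the report predicts on zero, one or two coordinates of $D$. Since $\alpha<3/4$, the optimal reports are exactly $(z,0,0)$ for $z\in\{-1,1\}^m$. By compactness of the range of $\alpha$, all optimal reports keep this form when $p$ is close enough to uniform.

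We now perturb $p$. The map $n(z)=\sum_j2^{j-1}z_j$ is a bijection onto the odd integers in $(-2^m,2^m)$. Put
$$A(\alpha)=\tfrac12(H+1-\alpha)+2^{-m},\qquad\kappa=\tfrac12A(\tfrac12).$$
Keep the labels on $D$ uniform and independent of the rest. For small $\delta>0$, give the first $m$ coordinates the distribution
$$P(z)=2^{-m}\Big(1+\delta\Big[n(z)-\kappa\Big(n(z)^2-\sum_j4^{j-1}\Big)\Big]\Big).$$
The bracket averages to zero over $z$, so $P$ is a distribution of full support, and $\mathbb E\,Y_j=\delta2^{j-1}$.

If the report $(z,0,0)$ has mistake set $M$, its loss is $(H+1-\alpha)|M|+o_{[m]}(M)+\alpha m$. We have $\mathbb E|M|=\frac12(m-\delta n(z))$ and $\mathbb E\,o_{[m]}(M)=1-P(z)$. Up to a term that does not depend on $z$, the expected loss is therefore
$$\delta\big[2^{-m}\kappa\,n(z)^2-A(\alpha)\,n(z)\big].$$
This quadratic in $n(z)$ is smallest at $n^*(\alpha)=2^mA(\alpha)/A(\frac12)\in(0,2^m)$. Since $2A(\frac12)\le4/\epsilon$, the point $n^*(\alpha)$ sweeps an interval of length at least $\epsilon^22^{m-3}$. That interval contains at least $\lfloor\epsilon^22^{k-6}\rfloor$ odd integers, and each gives a different uniquely optimal report. ∎

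### A.2 Omitted proofs from §4

**Proof of Corollary 6.** If $s_\phi(u)$ is a Chow vector, Theorem 5 shows that $u$ is a minimizer. Conversely, let $u$ be a minimizer. The function $t\mapsto R_{a(t)}(\theta_t(u),p)$ is right-continuous, and it vanishes almost everywhere by (3). So it vanishes on all of $[0,\infty)$. We have $\theta_t(u)=\theta_{1-2a(t)}(s_\phi(u))$, and $a$ takes every value in $(0,1/2]$. At $\alpha=0$, the report $0$ has zero loss. Hence $s_\phi(u)$ is a Chow vector.

Now suppose the problem is nondegenerate. Every nonzero report then has expected loss bounded away from zero, uniformly in $\alpha$, while $\ell_\alpha(0;p)\le\alpha f_{\max}$. So only $0$ is optimal for small $\alpha$, and every Chow vector lies in the open cube.

For uniqueness, it suffices to show that $L^\phi(\cdot\,;p)$ is strictly convex. Let $u_i\ne u'_i$, and put $w=(u+u')/2$. Choose $y$ with $w_iy_i\le0\le w_jy_j$ for all $j\ne i$. Since $i$ has the smallest margin, some base $b$ following $w\odot y$ has $b_i=f_y(\{i\})>0$. Then
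$$L^\phi(u,y)+L^\phi(u',y)\ge\langle b,\phi(u\odot y)+\phi(u'\odot y)\rangle>2\langle b,\phi(w\odot y)\rangle=2L^\phi(w,y).$$
As $p_y>0$, the claim follows. ∎

**Proof of Proposition 7.** Let $h$ denote the right side. We may assume that every $f_y$ is strictly increasing. Indeed, we can add $\epsilon|S|$ to each $f_y(S)$ and let $\epsilon\to0$: the expected losses are convex and converge pointwise to functions with unique minimizers, so their minimizers converge.

Put $u=u(p)$ and $u'=u(p')$, and suppose $\Delta=\|u-u'\|_\infty>0$. By Theorem 2 and uniqueness, the two Chow vectors have certifying attributions $(b^y)$ and $(b'^y)$. Their entries are positive, $b^y$ follows $u\odot y$, and $b'^y$ follows $u'\odot y$.

We first compare the attributions. For any $y$ and $\lambda$, we claim that
$$b^y(S)\le b'^y(S),\qquad\text{where }S=\{i:u_iy_i=\lambda,\ u'_iy_i=\lambda-\Delta\}. \tag{4}$$
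Let $P=\{u\odot y<\lambda\}$ and $P'=\{u'\odot y\le\lambda-\Delta\}$. No margin moves by more than $\Delta$, so $P'\setminus S\subseteq P$. Also $S\subseteq P'$ and $S\cap P=\varnothing$. Therefore
$$b^y(S)\le f_y(P\cup S)-f_y(P)\le f_y(P')-f_y(P'\setminus S)\le b'^y(S),$$
which proves (4).

Let $\sigma=\operatorname{sign}(u-u')$. Choose $\lambda$ so that the set $D=\{i:\sigma_iu_i=\lambda,\ \sigma_iu'_i=\lambda-\Delta\}$ is nonempty. Put $D_y^\pm=\{i\in D:y_i=\pm\sigma_i\}$. By (4), $b^y(D_y^+)\le b'^y(D_y^+)$. Exchanging the two problems and applying (4) at level $\Delta-\lambda$ gives $b'^y(D_y^-)\le b^y(D_y^-)$.

For $i\in D$, the ratio $W_i^{\sigma_i}/W_i^{-\sigma_i}$ equals $e^\lambda$ in the first problem and $e^{\lambda-\Delta}$ in the second. Summing the weights over $D$, we get
$$e^\lambda=\frac{\sum_yp_y\,b^y(D_y^+)}{\sum_yp_y\,b^y(D_y^-)}\le\frac{\sum_yp_y\,b'^y(D_y^+)}{\sum_yp_y\,b'^y(D_y^-)}\le e^h\,\frac{\sum_yp'_y\,b'^y(D_y^+)}{\sum_yp'_y\,b'^y(D_y^-)}=e^{h+\lambda-\Delta}.$$
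Thus $\Delta\le h$. ∎

**Proof of Proposition 8.** The function $J_\phi$ is strictly convex and coercive, so $u_\phi$ is well defined. If $G$ is a Lovász extension, then $J_\phi/2$ is an expected Lovász margin loss. By Corollary 6, $s_\phi(u_\phi)$ is the only Chow vector in the open cube, whatever $\phi$ is.

For the converse, write $c=s_\phi(u)$. By the subgradient chain rule, $u$ minimizes $J_\phi$ exactly when some $b\in\partial G(\phi(u))$ satisfies
$$(b_i+w_i)(1-c_i)=w'_i(1+c_i)\quad\text{for all }i. \tag{5}$$
Fix $c\in(0,1)^k$ with distinct entries, and put $x_\phi=\phi(s_\phi^{-1}(c))$. Choose one regular $\phi$ and some $b\in\partial G(x_\phi)$, which is nonnegative. Take $w=\mathbf 1$, and define $w'$ by (5). Then $s_\phi(u_\phi)=c$ for this $\phi$, and by hypothesis for every regular $\phi$. Since (5) determines $b$, the same $b$ lies in $\partial G(x_\phi)$ for every regular $\phi$.

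We next find the possible values of $x_\phi$. Let $\rho$ be positive and continuous on $(0,1/2]$, with $\int\rho=\infty$ and $\int\beta\rho(\beta)\,d\beta<\infty$. Define $a$ by $t=\int_{a(t)}^{1/2}\rho$. For $t\ge0$, set $g(t)=a(t)$ and $g(-t)=1-a(t)$. Then $\phi(t)=\int_t^\infty g$ is regular, and
$$(x_\phi)_i=\int_0^{(1-c_i)/2}\beta\rho(\beta)\,d\beta .$$
The increments between consecutive upper limits can be prescribed as any positive numbers. So $x_\phi$ ranges over all positive vectors ordered strictly opposite to $c$.

Thus $b$ is a subgradient of $G$ throughout this open cone. By continuity and $G(0)=0$, we have $G=\langle b,\cdot\rangle$ on its closure. The order of $c$ was arbitrary, so $G$ is linear on each cone of sorted nonnegative vectors. It is therefore the Lovász extension of the set function $S\mapsto G(\mathbf 1_S)$. This set function is increasing because $G$ is nondecreasing. It is submodular because only submodular functions have convex Lovász extensions (Bach, 2013, Proposition 3.6). ∎
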